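# Quorum Preference Retrieval and the Limits of Query Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative relevance feedback learns a user who wants any one of $m$ keywords, out of $n$ index terms, with $O(m\log n)$ errors. If she wants at least $r$ of the keywords, the known bound is Winnow's $O(rm\log n)$, although $O(m\log n)$ errors would suffice for a system that did not have to answer with a query vector. This paper asks whether some updating function, or any other way of updating the query vector, can remove the factor $r$. It is shown that none can: for large $r\le (m+1)/2$ and $n\ge m2^r$, every system makes at least $m\,r^{1/100}\log_2(n/m)$ errors, whatever its computing power. It is also shown that Winnow's bound is not optimal: a new, computationally inefficient algorithm replaces $r$ by $\sqrt r$, up to factors polylogarithmic in $m$. For the majority of $m$ keywords, the exponent of $m$ in the optimal coefficient of $\log n$ thus lies between $1.01$ and $1.5$.

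## 1 Introduction

Suppose a user has in mind $m$ keywords among the $n$ terms that index a collection. A retrieval system does not know the keywords. It ranks the documents with a query vector, the user points out an error, and the system revises the vector. Since every error costs one iteration of relevance feedback, the number of errors should be small even when $n$ is huge.

Additive revisions, as in [Rocchio, (1971)], can make $\Omega(n)$ errors [Kivinen *et al.*, (1997); Chen and Zhu, (2002)]. The algorithms MA and MG of [Chen, (2001, 2004)] revise the vector multiplicatively, by means of an updating function that the designer is free to choose. Chen gives an $O(m\log n)$ error bound for MA when the target is a linear classifier with $m$ positive coefficients and threshold zero. On binary documents, this describes a user who is satisfied by any one of her keywords.

A more demanding user asks for a *quorum*: a document is relevant if it contains at least $r$ of her keywords. There are still only $\binom nm$ possible preferences. The halving algorithm [Littlestone, (1988)] therefore makes at most $m\log_2 n$ errors for every $r$, but its hypotheses are not given by query vectors. The freedom in Chen's design suggests the following question.

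*Is there an updating function, or any query updating technique at all, that keeps the $O(m\log n)$ bound for every quorum?*

To our knowledge, the best previous upper bound is $O(rm\log n)$, achieved by Winnow [Littlestone, (1988)], and no lower bound of larger order than $m\log n$ was known. Winnow's rate was extended to real-valued documents in [Sabato *et al.*, (2015)]. That work also proves the rate optimal, up to logarithmic factors, for agnostic learning with the hinge loss, where the weights need not be sparse. Learning with restricted hypotheses is governed, up to polynomial factors, by the Littlestone dimension and the dual Helly number [Balcázar *et al.*, (2002); Hanneke *et al.*, (2021)]. Those general results leave the second parameter to be determined for each class.

This paper makes two contributions. First, the question is answered in the negative. It is proved that every system that ranks with a query vector makes at least
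$$m\,r^{1/100}\log_2(n/m)$$
errors when $r\le(m+1)/2$ is large and $n\ge m2^r$. No computational assumption is used. The hard documents are built with techniques from private information retrieval. Second, the multiscale entropy algorithm ME is designed, and it is proved to make
$$O\big(m(\sqrt{r\log m}+\log^2m)\log n\big)$$
errors. For the majority of $m$ keywords, this improves $O(m^2\log n)$ to $O(m^{3/2}\sqrt{\log m}\,\log n)$. Algorithm ME also learns any $m$-sparse linear preference with margin $\gamma\le1/\sqrt m$ over $[0,1]^n$. Up to logarithmic factors it makes $\sqrt m/\gamma$ errors, whereas the bound for multiplicative updating is $O(\gamma^{-2}\log n)$ [Littlestone, (1989)].

Section 2 defines the preferences and the errors. Section 3 presents algorithm ME and its analysis. Section 4 proves the lower bound. Section 5 lists the problems that remain.

## 2 Vector Space and Quorum Preference

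Write $[n]=\{1,\dots,n\}$, and let $\mathbb 1[P]$ be $1$ if $P$ holds and $0$ otherwise. Documents are vectors in $[0,1]^n$. A binary document is identified with its set of terms. The notation $\mathbf d\prec\mathbf d'$ means that the user prefers $\mathbf d'$ to $\mathbf d$.

An *$r$-of-$m$ preference* on $\{0,1\}^n$ is given by a set $S$ of $m$ keywords. A document is relevant if it contains at least $r$ terms of $S$. We have $\mathbf d\prec\mathbf d'$ when $\mathbf d$ is irrelevant and $\mathbf d'$ is relevant.

A *system* is any deterministic rule that chooses a query vector $\mathbf q\in\mathbb R^n$ from the feedback received so far. It knows $n$, $m$ and $r$. As in the analysis of MA, one error is reported at each step, and the worst case is considered. There are two kinds of feedback.

- A *classification error* is a document misclassified by the rule "relevant if and only if $\mathbf q\cdot\mathbf d>\theta$". Here the system also chooses $\theta$.
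- A *ranking error* is a pair $\mathbf d\prec\mathbf d'$ with $\mathbf q\cdot\mathbf d\ge\mathbf q\cdot\mathbf d'$. It shows that the ranking is not acceptable in the sense of [Wong *et al.*, (1988)].

Let $T_{cl}(n,m,r)$ and $T_{rk}(n,m,r)$ be the least numbers of errors of the two kinds that a system can guarantee on all $r$-of-$m$ preferences. A misranked pair contains a misclassified document, whatever the threshold. Hence
$$T_{rk}(n,m,r)\le T_{cl}(n,m,r).\tag{1}$$
We bound $T_{cl}$ from above and $T_{rk}$ from below.

Both kinds of error can be written in one form. Let the user's vector $\mathbf u^*$ have $\|\mathbf u^*\|_1=1$, and let $0<\gamma\le1$. A *cut with margin $\gamma$* against $\mathbf q$ is a pair $(\mathbf x,c)\in[-1,1]^n\times\mathbb R$ such that
$$\mathbf q\cdot\mathbf x\le c\qquad\text{and}\qquad\mathbf u^*\cdot\mathbf x\ge c+\gamma.\tag{2}$$

For an $r$-of-$m$ preference, let $\mathbf u^*$ be uniform on $S$, and let the system use $\theta=(r-\frac12)/m$. A misclassified relevant document gives the cut $(\mathbf d,\theta)$, and a misclassified irrelevant one gives $(-\mathbf d,-\theta)$. Both have margin $1/(2m)$.

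A general preference over $[0,1]^n$ is *$m$-sparse with margin $\gamma$* if some $\mathbf u^*$ with $\|\mathbf u^*\|_1=1$ and at most $m$ non-zero components satisfies $\mathbf u^*\cdot(\mathbf d'-\mathbf d)\ge\gamma$ whenever $\mathbf d\prec\mathbf d'$. A ranking error then gives the cut $(\mathbf d'-\mathbf d,0)$.

## 3 Multiscale Entropy Query Updating Algorithm

In this section the query vector is a weighted average of the candidates that agree with the feedback. When it errs, either many candidates are slightly wrong or a few are badly wrong. In the first case, much of the weight is eliminated. In the second case, the wrong candidates can be recognized from a small random sample of their terms, so the system learns something about that sample. A small sample has little entropy, so this cannot happen often.

Let $U$ be a finite set of vectors of $\ell_1$-norm one that contains $\mathbf u^*$. A *draw* from $\mathbf u\in U$ is a random vector $\boldsymbol\zeta$ that equals $\operatorname{sign}(u_i)$ times the $i$-th unit vector with probability $|u_i|$. Its mean is $\mathbf u$.

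Fix $J\ge0$ and sample sizes $s_1,\dots,s_J$, and put $\epsilon_j=2^{1-j}$ for $j\ge0$. For a distribution $\mu$ on $U$, let $\mu^{(j)}$ be the law of the sequence obtained by choosing $\mathbf u\sim\mu$ and then making $s_j$ independent draws from $\mathbf u$. With $H$ denoting Shannon entropy in nats, define
$$\Phi(\mu)=(\gamma+\epsilon_J)H(\mu)+\sum_{j=1}^J\epsilon_jH(\mu^{(j)}).$$

**Algorithm** $ME(U,\gamma,s_1,\dots,s_J)$:

(i) Inputs: the candidate set $U$, the margin $\gamma$, and the sample sizes.

(ii) Set $k=0$ and $V_0=U$.

(iii) Let $\mu_k$ maximize $\Phi$ among the distributions on $V_k$. Present $\mathbf q_k=\sum_{\mathbf u}\mu_k(\mathbf u)\,\mathbf u$.

(iv) If no error is reported, stop. Otherwise take its cut $(\mathbf x,c)$ and set $V_{k+1}=\{\mathbf u\in V_k:\mathbf u\cdot\mathbf x\ge c+\gamma\}$.

(v) Increase $k$ by one and return to (iii).

Two simpler potentials give familiar algorithms. With $H(\mu)$ alone, the query vector is the centroid of the remaining candidates. With the entropy of one draw alone, one obtains a totally corrective form of multiplicative updating, as in [Warmuth *et al.*, (2006)].

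Sampling terms in proportion to their weights is Maurey's method, used for margin bounds in [Schapire *et al.*, (1998)]. A different multiscale potential gives the optimal square-root dependence on the dimension in online inverse linear optimization [Sakaue, (2026)]. That is the closest result we know to the bounds below, in which the square root is of the sparsity.

**Definition 3.1.** *For a cut $(\mathbf x,c)$, let $\mathcal E_j$ be the event that $s_j$ draws from $\mathbf u$ satisfy $\frac1{s_j}\sum_i\boldsymbol\zeta_i\cdot\mathbf x\le c-\epsilon_j/2$. The sample sizes are adequate if, for every cut that can occur, every $j\in[J]$ and every $\mathbf u\in U$,*
$$\Pr(\mathcal E_j)\le\gamma/8\ \text{ when }\mathbf u\cdot\mathbf x\ge c,\qquad \Pr(\mathcal E_j)\ge1-\gamma/8\ \text{ when }\mathbf u\cdot\mathbf x\le c-\epsilon_j.$$

**Lemma 3.2.** *With adequate sample sizes, the number $T$ of errors made by algorithm ME satisfies*
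$$T\le\frac4\gamma\Big((\gamma+\epsilon_J)\ln|U|+\ln(2n)\sum_{j=1}^J\epsilon_js_j\Big).$$

**Proof.** The potential $\Phi$ lies between zero and the expression in parentheses, and $\mathbf u^*$ is never removed. It suffices to show that each error lowers $\Phi(\mu_k)$ by at least $\gamma/4$. Write $\mu=\mu_k$ and $\nu=\mu_{k+1}$, and let $(\mathbf x,c)$ be the cut.

The distribution $\mu$ has full support on $V_k$. Indeed, mixing in mass $t$ at an unused candidate gains order $t\ln(1/t)$ in $H(\mu)$, while by concavity the other terms lose only $O(t)$.

The derivative of $H((1-t)\mu+t\nu)$ at $t=0$ is $H(\nu)-H(\mu)+\mathrm{KL}(\nu\|\mu)$, where KL is relative entropy. The same formula holds for each $\mu^{(j)}$, which depends linearly on $\mu$. Since $\mu$ is a maximizer, the derivative of $\Phi$ in this direction is at most zero. This gives a Pythagorean inequality, as in [Csiszár, (1975)]:
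$$\Phi(\mu)-\Phi(\nu)\ge(\gamma+\epsilon_J)\,\mathrm{KL}(\nu\|\mu)+\sum_{j=1}^J\epsilon_j\,\mathrm{KL}(\nu^{(j)}\|\mu^{(j)}).\tag{3}$$

Put $\pi_0=\mu\{\mathbf u\cdot\mathbf x<c+\gamma\}$, and $\pi_j=\mu\{\mathbf u\cdot\mathbf x\le c-\epsilon_j\}$ for $j\in[J]$. Because $\nu$ is supported on $V_{k+1}$,
$$\mathrm{KL}(\nu\|\mu)\ge-\ln(1-\pi_0)\ge\pi_0.\tag{4}$$

Adequacy gives $\nu^{(j)}(\mathcal E_j)\le\gamma/8$ and $\mu^{(j)}(\mathcal E_j)\ge\frac78\pi_j$. Apply the variational inequality $\mathrm{KL}(P\|Q)\ge \mathbb E_Pf-\ln \mathbb E_Q\exp(f)$ with $f=-\mathbb 1[\mathcal E_j]$. Using $-\ln(1-y)\ge y$, we get
$$\mathrm{KL}(\nu^{(j)}\|\mu^{(j)})\ge-\frac\gamma8+(1-\exp(-1))\frac78\pi_j\ge\frac{\pi_j}2-\frac\gamma8.\tag{5}$$

Next, every $\mathbf u\in U$ satisfies
$$c+\gamma-\mathbf u\cdot\mathbf x\le(\gamma+\epsilon_J)\,\mathbb 1[\mathbf u\cdot\mathbf x<c+\gamma]+\sum_{j=1}^J\epsilon_j\,\mathbb 1[\mathbf u\cdot\mathbf x\le c-\epsilon_j].$$
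This is clear if $c-\mathbf u\cdot\mathbf x\le\epsilon_J$. Otherwise, since (2) implies $c-\mathbf u\cdot\mathbf x\le2$, there is an $i\in[J]$ with $\epsilon_i<c-\mathbf u\cdot\mathbf x\le2\epsilon_i$. The inequality then follows from $\epsilon_J+\sum_{j=i}^J\epsilon_j=2\epsilon_i$.

Averaging over $\mu$ and using $\mathbf q_k\cdot\mathbf x\le c$ gives
$$\gamma\le(\gamma+\epsilon_J)\pi_0+\sum_{j=1}^J\epsilon_j\pi_j.\tag{6}$$
As $\sum_{j=1}^J\epsilon_j\le2$, expressions (3) to (6) yield $\Phi(\mu)-\Phi(\nu)\ge\gamma/2-\gamma/4$. □

**Theorem 3.3.** *For $1\le r\le m\le n$ and $m\ge2$,*
$$T_{cl}(n,m,r)=O\big(m(\sqrt{r\log m}+\log^2m)\log n\big).$$

**Proof.** Let $U$ consist of the uniform vectors on $m$-sets, so that $\ln|U|\le m\ln n$. Take
$$\theta=\frac{r-\frac12}m,\qquad\gamma=\frac1{2m},\qquad L=\ln\frac8\gamma,\qquad s_j=\Big\lceil\frac{8L(\theta+\epsilon_j)}{\epsilon_j^2}\Big\rceil.$$

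For a binary document, $\boldsymbol\zeta\cdot\mathbf d$ is a Bernoulli variable with mean $\mathbf u\cdot\mathbf d$. We use the following form of the Chernoff bound [Hoeffding, (1963)]. The average of $s$ independent Bernoulli variables with mean $a$ reaches or passes a level $a'\ne a$ with probability at most
$$\exp\Big(-\frac{s(a-a')^2}{2\max(a,a')}\Big).$$
By monotonicity in the mean, Definition 3.1 need only be checked at the boundary means. There $|a-a'|=\epsilon_j/2$ and $\max(a,a')\le\theta+\epsilon_j$. The probability is thus at most $\exp(-L)=\gamma/8$, and the sample sizes are adequate.

Let $\epsilon=\sqrt{rL}/m$, which lies in $[1/m,2]$. Choose $J$ with $\epsilon\le\epsilon_J<2\epsilon$. Then $J=O(\log m)$ and
$$\sum_{j=1}^J\epsilon_js_j\le9L\Big(\frac{2\theta}{\epsilon_J}+J\Big)\le18\sqrt{rL}+9LJ.$$
Also $(\gamma+\epsilon_J)\ln|U|\le(\frac12+2\sqrt{rL})\ln n$. The theorem follows from Lemma 3.2. □

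**Theorem 3.4.** *Let $n\ge2$, $m\le n$ and $\gamma\le1/\sqrt m$. With suitable inputs, algorithm ME learns every $m$-sparse preference with margin $\gamma$ over $[0,1]^n$ with*
$$O\Big(\frac{\sqrt{m\log(2/\gamma)}}{\gamma}\,\log\frac n\gamma\Big)$$
*ranking errors.*

**Proof.** Let $Q=\lceil2m/\gamma\rceil$. Let $U$ consist of the $m$-sparse vectors of $\ell_1$-norm one whose components are multiples of $1/Q$. Then $h=\ln|U|=O(m\log(n/\gamma))$.

Round the magnitudes of the user's weights up or down so as to preserve their sum. This gives a member of $U$ at $\ell_1$-distance at most $\gamma/2$, which therefore has margin $\gamma/2$.

Run ME with margin $\gamma/2$ and $s_j=\lceil8L/\epsilon_j^2\rceil$, where $L=\ln(16/\gamma)$. Since $\boldsymbol\zeta\cdot\mathbf x\in[-1,1]$, Hoeffding's inequality bounds the probability of a one-sided deviation of $\epsilon_j/2$ by $\exp(-s_j\epsilon_j^2/8)$. The sizes are therefore adequate. They satisfy $\sum_j\epsilon_js_j\le18L/\epsilon_J$.

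Put $\epsilon=\sqrt{L\ln(2n)/h}$. Take $J=0$ if $\epsilon>1$, and otherwise choose $J$ with $\epsilon\le\epsilon_J<2\epsilon$. In both cases Lemma 3.2 gives
$$T\le4h+\frac{160}{\gamma}\sqrt{hL\ln(2n)}.$$
Since $m\le\sqrt m/\gamma$, both terms are within the stated bound. □

## 4 A Lower Bound for All Query Updating Techniques

In this section we construct many short lists of document pairs. No query vector ranks a whole list correctly. Yet if one column of pairs is omitted from each list, some set of keywords explains all the remaining pairs. This kind of adversary goes back to [Angluin, (1990); Balcázar *et al.*, (2002)]. The difficulty is to make the total length of the lists much larger than the $m\log n$ bits that describe the keywords.

**Definition 4.1.** *An $(R,D,w)$-dictionary is a set $\mathcal A$ of $R\times D$ matrices with entries in $\{-1,0,1\}$, including the zero matrix, with two properties.*

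*(a) Every row of every member sums to zero.*

*(b) For every $z\in[D]^R$, the matrix $E_z(t,x)=1-D\cdot\mathbb 1[x=z_t]$ is a sum of $w$ members, repetitions allowed.*

**Lemma 4.2.** *Let $\mathcal A$ be an $(R,D,w)$-dictionary and $\ell$ a positive integer. If $w\le r-1$, $2r-1\le m$ and $m|\mathcal A|^\ell\le n$, then*
$$T_{rk}(n,m,r)\ge\Big\lfloor\frac m{2r-1}\Big\rfloor\,\ell\,R\,(D-1).$$

**Proof.** By adding zero matrices we may assume $w=r-1$. Introduce $m$ *slots*. Use one index term for each pair consisting of a slot and a word $(A_1,\dots,A_\ell)\in\mathcal A^\ell$. The keyword set will contain one term from each slot.

Form $\lfloor m/(2r-1)\rfloor$ disjoint groups of $2r-1$ slots. In each group, call one slot spare and label the others $(j,+)$ and $(j,-)$ for $j\in[r-1]$.

A *stage* consists of a group, a position $\lambda\in[\ell]$ and a row $t\in[R]$. For a given stage, a column $x\in[D]$ and a sign $\sigma\in\{-1,1\}$, define $\mathbf y^{x,\sigma}\in\{-1,0,1\}^n$ as follows.

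- At the term with slot $(j,\pm)$ in the group and word $(A_1,\dots,A_\ell)$, its value is $A_\lambda(t,x)$ if this is non-zero, and $\pm\sigma$ otherwise.
- At the terms of the group's spare slot, its value is $\sigma$.
- At all other terms, its value is zero.

By property (a), $\sum_{x,\sigma}\mathbf y^{x,\sigma}=\mathbf 0$. So for every query vector $\mathbf q$, some $\mathbf y=\mathbf y^{x,\sigma}$ has $\mathbf q\cdot\mathbf y\le0$. Let $\mathbf d'$ be the set of terms where $\mathbf y$ is $1$, and $\mathbf d$ the set where it is $-1$. Then $\mathbf q\cdot\mathbf d\ge\mathbf q\cdot\mathbf d'$, and the user reports $\mathbf d\prec\mathbf d'$. She does this $D-1$ times in each stage.

It remains to find keywords that justify all the reports. In every stage some column was never used. For a group and a position $\lambda$, collect such columns into $z\in[D]^R$, and write
$$E_z=A_{1,\lambda}+\dots+A_{r-1,\lambda}.$$
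In both slots $(j,\pm)$ of the group, choose the term with word $(A_{j,1},\dots,A_{j,\ell})$. In the spare and ungrouped slots choose any terms.

For a reported $\mathbf y^{x,\sigma}$, the two keywords in slots $(j,\pm)$ contribute $2A_{j,\lambda}(t,x)$. The sum over the $2r-1$ keywords of the group is therefore $2E_z(t,x)+\sigma=2+\sigma\ge1$. Each of these keywords lies in exactly one of $\mathbf d$ and $\mathbf d'$, and the other keywords lie in neither. Thus $\mathbf d'$ contains at least $r$ keywords and $\mathbf d$ at most $r-1$. □

To gain from Lemma 4.2, we need $RD$ to be much larger than $w\log|\mathcal A|$. The next lemma supplies maps with short descriptions that jointly single out one position in every row.

It combines two ideas from private information retrieval. One is to store the low-order derivatives of a polynomial at a point [Beimel *et al.*, (2005); Woodruff and Yekhanin, (2007)]. The other is to cancel unwanted positions along a line by means of matching vectors [Yekhanin, (2008); Efremenko, (2012)].

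Let $p$ be an odd prime, $e$ a power of $p$, and $s,B$ positive integers. Let $N$ be the number of monomials in $s$ variables with total degree at most $2e-1$ and degree below $p$ in each variable. Put
$$G=p^{s+1},\qquad \nu=(p-1)\big\lceil B^{1/(p-1)}\big\rceil,\qquad b=\nu\binom{s+e-1}{s}.\tag{7}$$

**Lemma 4.3.** *If $R\le N$, there is a family $\mathcal H$ of at most $p^b$ maps $[R]\times[B]\to\mathbb F_p$ with the following property. For all $a_1,\dots,a_R\in[B]$ there are $h_1,\dots,h_G\in\mathcal H$ such that, for every $t\in[R]$ and every $a\ne a_t$, the differences*
$$h_g(t,a)-h_g(t,a_t),\qquad g=1,\dots,G,$$
*take each value in $\mathbb F_p$ equally often.*

**Proof.** Encode the elements of $[B]$ by distinct words of length $p-1$ over an alphabet of size $\lceil B^{1/(p-1)}\rceil$. Replacing each letter by a unit vector gives vectors $\mathbf v_a\in\mathbb F_p^\nu$. The product $\mathbf v_{a'}\cdot(\mathbf v_{a'}-\mathbf v_a)$ is the Hamming distance of the two words, which is less than $p$. Hence
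$$\mathbf v_{a'}\cdot(\mathbf v_a-\mathbf v_{a'})\ne0\quad\text{in }\mathbb F_p\text{ for }a\ne a'.\tag{8}$$

The $N$ monomials are linearly independent as functions on $\mathbb F_p^s$. So there are $R$ points at which their span takes arbitrary prescribed values. Prefix a coordinate $1$ to these points to get $\boldsymbol\xi_1,\dots,\boldsymbol\xi_R\in\mathbb F_p^{s+1}$.

Let $\mathcal H$ consist of the maps
$$(t,a)\longmapsto P(\boldsymbol\xi_t)\cdot\mathbf v_a,$$
where $P$ is a homogeneous polynomial of degree $e-1$ in $s+1$ variables with coefficients in $\mathbb F_p^\nu$. There are $p^b$ such polynomials.

Given $a_1,\dots,a_R$, interpolate and homogenize to obtain a homogeneous polynomial $F$ of degree $2e-1$ with $F(\boldsymbol\xi_t)=\mathbf v_{a_t}$ for all $t$. For $\mathbf g\in\mathbb F_p^{s+1}$, let $F_{\mathbf g}(\mathbf y)$ be the homogeneous part of degree $e-1$ of the formal polynomial $F(\mathbf g+\mathbf y)$. Let $h_{\mathbf g}\in\mathcal H$ be the map defined by $P=F_{\mathbf g}$. These are the $G$ maps.

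Fix $\mathbf g$ and $t$, and write
$$f(X)=F(\mathbf g+X\boldsymbol\xi_t)=\sum_{i=0}^{2e-1}f_iX^i.$$
Then $f_{2e-1}=\mathbf v_{a_t}$. For $j\in\mathbb F_p$, the vector $F_{\mathbf g+j\boldsymbol\xi_t}(\boldsymbol\xi_t)$ is the coefficient of $X^{e-1}$ in $f(X+j)$.

Split $f=f_{lo}+X^ef_{hi}$, with both parts of degree below $e$. Since $e$ is a power of $p$, we have $(X+j)^e=X^e+j$, and so
$$f(X+j)=f_{lo}(X+j)+(X^e+j)f_{hi}(X+j).$$
A shift does not change the coefficient of $X^{e-1}$ in a polynomial of degree below $e$. Therefore
$$F_{\mathbf g+j\boldsymbol\xi_t}(\boldsymbol\xi_t)=f_{e-1}+j\,\mathbf v_{a_t}.$$

Along the line $\{\mathbf g+j\boldsymbol\xi_t\}$, the difference in the lemma thus equals $(f_{e-1}+j\mathbf v_{a_t})\cdot(\mathbf v_a-\mathbf v_{a_t})$. By (8) it takes every value once. The lines in direction $\boldsymbol\xi_t\neq\mathbf 0$ partition $\mathbb F_p^{s+1}$, which proves the lemma. □

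**Lemma 4.4.** *Let $\rho\ge2$ be a power of two. Put $\kappa=\rho^2$ and $B=G\kappa$, and define $b$ by (7). If $b\kappa\le N$, there is an $(R,D,w)$-dictionary $\mathcal A$ with*
$$R=b\kappa,\qquad D=B\rho,\qquad w=(p+1)B\kappa,\qquad|\mathcal A|\le B^{4b}.$$

**Proof.** Index the rows by $t=(\beta,i)\in[b]\times[\kappa]$, and call the rows with a common $\beta$ a *batch*. Index the columns by $(a,c)\in[B]\times[\rho]$.

Let $W$ be the Sylvester Hadamard matrix of order $\kappa$. Let $\chi_1,\dots,\chi_{\rho-1}$ be the non-constant rows of the one of order $\rho$. Each $\chi_l$ sums to zero, and
$$\sum_l\chi_l(c)\chi_l(c')=\rho\,\mathbb 1[c=c']-1.$$
Define $\psi$ on $\mathbb F_p$ by $\psi(0)=1$, $\psi(1)=-1$, and $\psi=0$ elsewhere. Take $\mathcal H$ from Lemma 4.3.

The dictionary consists of two types of matrices.

- *Type I.* In each batch, one row has the form $\mathbb 1[a=a']-\mathbb 1[a=a'']$ and the other rows are zero. The row and the symbols $a',a''$ may depend on the batch, and $a'=a''$ is allowed.
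- *Type II.* The entry in row $t=(\beta,i)$ and column $(a,c)$ is
$$\sigma_\beta\,W(i,j_\beta)\;\psi(h(t,a)-\omega)\;\chi_l(c).$$
Here $\sigma_\beta\in\{-1,0,1\}$ and $j_\beta\in[\kappa]$ may depend on the batch, while $h\in\mathcal H$, $\omega\in\mathbb F_p$ and $l$ are common to all batches.

All entries lie in $\{-1,0,1\}$, and all rows sum to zero. The number of matrices is at most $(\kappa B^2)^b+(3\kappa p)^bp\rho\le B^{4b}$.

To prove property (b), let $z_t=(a_t,c_t)$. Then
$$E_z(t,(a,c))=\big(1-B\,\mathbb 1[a=a_t]\big)-B\,\mathbb 1[a=a_t]\sum_l\chi_l(c_t)\chi_l(c).\tag{9}$$
The first term equals $\sum_{a'}(\mathbb 1[a=a']-\mathbb 1[a=a_t])$. It is a sum of $B\kappa$ matrices of type I, one for each pair $(a',i)$.

For the second term, take $h_1,\dots,h_G$ from Lemma 4.3. Since $\psi$ sums to zero and $\psi(0)=1$,
$$G\,\mathbb 1[a=a_t]=\sum_g\psi\big(h_g(t,a)-h_g(t,a_t)\big).$$
Put $y_{l,g,\omega}(t)=-\chi_l(c_t)\,\mathbb 1[h_g(t,a_t)=\omega]$. As $B=G\kappa$, the second term of (9), including its sign, equals
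$$\sum_{l,g,\omega}\kappa\,y_{l,g,\omega}(t)\;\psi(h_g(t,a)-\omega)\;\chi_l(c).\tag{10}$$

Fix $(l,g,\omega)$, and let $\mathbf y\in\{-1,0,1\}^\kappa$ be the restriction of $y_{l,g,\omega}$ to one batch. We have $\kappa\mathbf y=W(W^{\mathsf T}\mathbf y)$. The vector $W^{\mathsf T}\mathbf y$ has integer entries, and
$$\|W^{\mathsf T}\mathbf y\|_1\le\sqrt\kappa\,\|W^{\mathsf T}\mathbf y\|_2=\kappa\|\mathbf y\|_2\le\kappa\rho.$$
Thus $\kappa\mathbf y$ is a sum of $\kappa\rho$ vectors, each a signed column of $W$ or zero.

A matrix of type II can carry one such vector in every batch at once. Each summand of (10) is therefore a sum of $\kappa\rho$ matrices of type II. There are fewer than $\rho Gp$ summands, so (10) needs at most $pG\kappa^2=pB\kappa$ matrices. Padding with zero matrices brings the total to $w$. □

This dictionary has $RD/(w\log_2|\mathcal A|)\ge\rho/(4(p+1)\log_2B)$. It remains to show that $\rho$ can be a fixed power of $w$.

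**Theorem 4.5.** *There is a constant $r_0$ such that, whenever $r_0\le r\le(m+1)/2$ and $n\ge m2^r$,*
$$T_{rk}(n,m,r)\ge m\,r^{1/100}\log_2\frac nm.$$

**Proof.** Take $p=251$. For large $s$, let $e$ be the power of $p$ with $\tau=e/s\in[1/14,\,251/14)$, and let $\rho=2^{\lceil0.09s\rceil}$. We first verify the hypothesis $b\kappa\le N$ of Lemma 4.4.

Since $\log_2251<7.972$, we have $\log_2B\le8.152s+O(1)$. Hence $\log_2\nu\le0.033s+O(1)$, and
$$\log_2(\nu\kappa)\le0.213s+O(1).\tag{11}$$

Divide an exponent vector of total degree at most $2e-1$ by $p$, component by component. The remainder is one of the vectors counted by $N$, and the quotient has total degree at most $2e/p$. Therefore
$$N\ge\binom{s+2e-1}{s}\Big/\binom{s+2e/p}{s}.$$

Let $\varphi(x)=(1+x)\log_2(1+x)-x\log_2x$. Stirling's formula gives $\log_2\binom{s+j}s=s\varphi(j/s)+O(\log s)$, uniformly for $j\le36s$. Thus
$$\log_2\frac N{\binom{s+e-1}s}\ge s\big(\varphi(2\tau)-\varphi(\tau)-\varphi(2\tau/251)\big)-O(\log s).\tag{12}$$

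From $\varphi'(x)=\log_2(1+1/x)$ it follows that both $\varphi(2\tau)-\varphi(\tau)$ and $\varphi(2\tau/251)$ increase with $\tau$. Evaluating them at the endpoints of three intervals gives the following bounds.

| Range of $\tau$ | $\varphi(2\tau)-\varphi(\tau)$ | $\varphi(2\tau/251)$ |
|---|---|---|
| $[1/14,\ 1/4]$ | $>0.242$ | $<0.021$ |
| $[1/4,\ 4]$ | $>0.47$ | $<0.21$ |
| $[4,\ 251/14]$ | $>0.91$ | $<0.63$ |

The coefficient of $s$ in (12) therefore exceeds $0.22$. Comparison with (11) proves $b\kappa\le N$ for all large $s$.

Lemma 4.4 now gives a dictionary with $w=252\cdot251^{s+1}\rho^4=O(2^{8.34s})$. Choose the largest $s$ for which $w\le r-1$. Raising $s$ by one multiplies $w$ by at most $16\cdot251$. Hence
$$w=\Omega(r),\qquad\rho=\Omega(r^{0.09/8.34}).$$

We also have $\log_2|\mathcal A|=O(b\log r)$. Since $\varphi(18)<5.7$, we get $b=O(2^{5.8s})$, whereas $r>2^{8s}$. So $\log_2|\mathcal A|\le r$ for large $r$. The assumption $n\ge m2^r$ then shows that
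$$\ell=\Big\lfloor\frac{\log_2(n/m)}{\log_2|\mathcal A|}\Big\rfloor$$
is at least one, and consequently $\ell=\Omega(\log(n/m)/(b\log r))$.

Finally, $R(D-1)\ge b\kappa B\rho/2=bw\rho/504$. Lemma 4.2 gives
$$T_{rk}(n,m,r)\ge\frac m{4r}\cdot\ell\cdot\frac{bw\rho}{504}=\Omega\Big(\frac{m\rho}{\log r}\log\frac nm\Big).$$
Since $0.09/8.34>1/100$, the theorem follows for large $r$. □

Theorem 4.5 places no restriction on the rule that produces the query vector. With one error reported per step, it covers MA and MG with every updating function. Combining it with (1) and Theorem 3.3 gives the following.

**Corollary 4.6.** *Let $m$ be odd and sufficiently large, and let $n\ge2^m$. For the majority of $m$ keywords, the optimal number of classification errors and the optimal number of ranking errors are both*
$$\Omega(m^{1.01}\log n)\qquad\text{and}\qquad O\big(m^{3/2}\sqrt{\log m}\,\log n\big).$$

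## 5 Concluding Remarks

The $O(m\log n)$ bound of multiplicative relevance feedback does not extend to all quorums under any query updating technique. The halving algorithm does achieve that bound, so the loss comes solely from having to answer with a query vector. The loss is nevertheless much smaller than the factor $r$ in Winnow's bound.

Three problems are not settled here. The exact exponent of $r$ is only located between $1/100$ and $1/2$. The lower bound needs a vocabulary exponentially large in $r$, and we do not know whether a polynomial loss occurs when $n$ is polynomial in $m$. Finally, algorithm ME optimizes over all keyword sets and is not a practical search procedure. Theorem 3.3 says nothing about what can be achieved in polynomial time.

## Bibliography

Angluin, D. (1990). Negative results for equivalence queries, *Machine Learning*, **5**, pp. 121-150.

Balcázar, J.L., Castro, J., Guijarro, D. and Simon, H.U. (2002). The consistency dimension and distribution-dependent learning from queries, *Theoretical Computer Science*, **288**, 2, pp. 197-215.

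Beimel, A., Ishai, Y. and Kushilevitz, E. (2005). General constructions for information-theoretic private information retrieval, *J. Computer and System Sciences*, **71**, 2, pp. 213-247.

Chen, Z. (2001). Multiplicative adaptive algorithms for user preference retrieval, *Proc. COCOON 2001*, Lecture Notes in Computer Science 2108, pp. 540-549.

Chen, Z. (2004). Multiplicative adaptive user preference retrieval and its applications to Web search, Chapter 15 of *Computational Web Intelligence*, World Scientific.

Chen, Z. and Zhu, B. (2002). Some formal analysis of Rocchio's similarity-based relevance feedback algorithm, *Information Retrieval*, **5**, pp. 61-86.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems, *Annals of Probability*, **3**, 1, pp. 146-158.

Efremenko, K. (2012). 3-query locally decodable codes of subexponential length, *SIAM J. Computing*, **41**, 6, pp. 1694-1703.

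Hanneke, S., Livni, R. and Moran, S. (2021). Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, *Proc. COLT 2021*, arXiv:2102.01646.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *J. American Statistical Association*, **58**, pp. 13-30.

Kivinen, J., Warmuth, M.K. and Auer, P. (1997). The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant, *Artificial Intelligence*, **97**, pp. 325-343.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning*, **2**, pp. 285-318.

Littlestone, N. (1989). *Mistake Bounds and Logarithmic Linear-Threshold Learning Algorithms*, Ph.D. thesis, University of California, Santa Cruz.

Rocchio, J.J. (1971). Relevance feedback in information retrieval, in Salton, G. (editor), *The SMART Retrieval System*, Prentice-Hall, pp. 313-323.

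Sabato, S., Shalev-Shwartz, S., Srebro, N., Hsu, D. and Zhang, T. (2015). Learning sparse low-threshold linear classifiers, *J. Machine Learning Research*, **16**, pp. 1275-1304.

Sakaue, S. (2026). Tight regret bound for online inverse linear optimization via multiscale matrix weights, arXiv:2609.26978.

Schapire, R.E., Freund, Y., Bartlett, P. and Lee, W.S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods, *Annals of Statistics*, **26**, 5, pp. 1651-1686.

Warmuth, M.K., Liao, J. and Rätsch, G. (2006). Totally corrective boosting algorithms that maximize the margin, *Proc. ICML 2006*, pp. 1001-1008.

Wong, S.K.M., Yao, Y.Y. and Bollmann, P. (1988). Linear structure in information retrieval, *Proc. ACM SIGIR 1988*, pp. 219-232.

Woodruff, D. and Yekhanin, S. (2007). A geometric approach to information-theoretic private information retrieval, *SIAM J. Computing*, **37**, 4, pp. 1046-1056.

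Yekhanin, S. (2008). Towards 3-query locally decodable codes of subexponential length, *J. ACM*, **55**, 1, Article 1.
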